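\documentclass{article}
\usepackage[letterpaper, textwidth=5.4in]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the sharpness of the Gram matrix estimates for the asymmetrically-weighted Hermite Galerkin method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f_N=\sum_{n\le N}u_n\psi_n$ be the semi-discrete $L^2$ Galerkin approximation of the one-dimensional periodic Vlasov--Poisson (VP) system by asymmetrically-weighted (AW) Hermite functions. Dai's analysis of the Gram matrix allows the $L^2$ error to be amplified by about $2^{N/2}$ in the last coefficient and by about $3^{N/2}$ in the vector of coefficients. We prove that the method attains both rates. The initial datum may be any nonzero product of a nonnegative, nonconstant trigonometric polynomial in space and a nonnegative finite AW expansion in velocity; the Landau damping test is an example. On every interval $[0,t_0]$ the method converges in $L^2$, while the maximal errors in $u_N$ and in $(u_n)_{n\le N}$ equal $2^{N/2}$ and $3^{N/2}$ up to a factor $\exp(O(\sqrt N\log^3N))$. The number of leading coefficients that converge is $N^{1/2+o(1)}$. The main step concerns the exact nonlinear solution. At each fixed positive time less than half a plasma period, its distance to the trial space is at least $\exp(-C\sqrt N\log^3N)$, which is optimal apart from the logarithm.
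\end{abstract}

\tableofcontents

\section{Introduction}

Expansions in the Hermite polynomials $(H_n)_{n\ge0}$ are a classical way to discretize a velocity variable. For a scaling parameter $T>0$, the AW Hermite functions are
\[
\psi_n(v)=\bigl(2^nn!\sqrt{\pi T}\bigr)^{-\frac12}H_n\Bigl(\frac v{\sqrt T}\Bigr)e^{-v^2/T},\qquad n\ge0 .
\]
They are orthonormal for the weight $\omega(v)=e^{v^2/T}$. On the span $V_N$ of $\psi_0,\dots,\psi_N$, the weighted norm $\|\cdot\|_\omega$ is therefore the Euclidean norm of the coefficients. The standard $L^2$ norm $\|\cdot\|$ is given by the Gram matrix $A^N_{11}=\bigl(\int\psi_n\psi_m\,dv\bigr)_{n,m\le N}$. In \cite{gram}, Dai finds that its smallest eigenvalue $\lambda_N$ decays at the exponential rate $3^{-N}$, and that its last Schur complement equals $2^{-N-1/2}$.

These quantities enter the analysis of the Galerkin method for the VP system. Let $f=\sum_n\widehat u_n\psi_n$ be the exact solution and $f_N=\sum_{n\le N}u_n\psi_n$ the numerical one. If $g(N)$ bounds the $L^2$ norm of $\sum_{n\le N}(u_n-\widehat u_n)\psi_n$, the arguments of \cite[Appendix B.2]{gram} give
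\begin{equation}\label{eq:dai}
\|u_N-\widehat u_N\|^2\le 2^{N+\frac12}g(N)^2,\qquad
\sum_{n=0}^N\|u_n-\widehat u_n\|^2\le\frac{g(N)^2}{\lambda_N}.
\end{equation}
The constants are optimal for arbitrary vectors. The error of a convergent scheme is not an arbitrary vector, however. One could hope that it avoids the bad directions of $A_{11}^N$, or that for entire data and short times $g(N)$ decays fast enough to compensate. The coefficients are the unknowns of the scheme and represent the velocity moments of the plasma, so it matters whether they converge.

We show that both hopes fail on the standard test problems. Let the initial datum be a nonzero product $r(x)\mu(v)$, where $r\ge0$ is a nonconstant trigonometric polynomial and $\mu\ge0$ is a finite combination of the $\psi_n$. For large $N$ the method represents it exactly. Time and space are not discretized. Theorem~\ref{thm:main} states that, for every $t_0>0$ and all large $N$,
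\begin{align*}
2^{N/2}e^{-C\sqrt N\log^3N}&\le\sup_{t\le t_0}\|u_N-\widehat u_N\|\le2^{N/2}e^{-c\sqrt N},\\
3^{N/2}e^{-C\sqrt N\log^3N}&\le\sup_{t\le t_0}\|f_N-f\|_\omega\le3^{N/2}e^{-c\sqrt N},
\end{align*}
although $\|f_N-f\|\le e^{-c\sqrt N}$ and $\|f\|_\omega$ is bounded. More precisely, the largest computed coefficient within distance two of the index $n$ has size $\bigl(2^n\binom Nn\bigr)^{1/2}$, up to a factor $\exp(O(\sqrt N\log^3N))$. The transition from convergence to divergence occurs at $n=N^{1/2+o(1)}$.

The AW and symmetrically-weighted discretizations were compared by Holloway \cite{holloway}. The $L^2$-stable AW method studied here is due to Dai and Despr\'es \cite{daidespres} and to Dai \cite{galerkin}. Error estimates are known for the symmetrically-weighted method \cite{manzini}, for a time-dependent weight \cite{bessemoulin}, and for Galerkin methods with polynomial weights \cite{convergence}. The absence of an estimate for the fixed weight $\omega$ is pointed out in \cite{convergence,gram}. Our result shows that the $L^2$ Galerkin method does not converge in that norm. Shao, Wang and Wu \cite[Proposition 3.1]{shao} describe a different obstruction, in which a poor choice of $T$ makes $\|f\|_\omega$ infinite. In our setting the basis is matched to the data, and the AW expansion of $f$ converges rapidly.

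The proof rests on a lower bound for Hermite approximation. For functions analytic in a strip, root-exponential upper bounds go back to Hille \cite{hille}; see also \cite{boyd,wangzhang}. When the function has Gaussian decay, an optimized scaling improves the rate to $\exp(-cN^{2/3})$ \cite{huyu}. Our data are entire, and under free transport their Hermite coefficients would decay faster than any geometric sequence. Theorem~\ref{thm:approx} shows that, for the nonlinear solution, both classical rates are optimal up to logarithms at each positive time less than half a plasma period. We know of no earlier lower bound of this kind. To prove it, we show that the solution is large at complex velocities after a very short time, and we transfer this information to a fixed time by a convexity inequality in the Fourier variable. The idea of controlling decay between two times by convexity comes from the work of Escauriaza, Kenig, Ponce and Vega on Schr\"odinger equations \cite{kpv,ekpv}, and our computation is a virial identity of Morawetz type \cite{morawetz}.

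Section~\ref{sec:hermite} fixes the notation and describes the method. Section~\ref{sec:exact} treats the exact solution, and Section~\ref{sec:galerkin} deduces the growth of the computed coefficients. Section~\ref{sec:conclusion} states what remains open. Four technical lemmas are proved in Appendix~\ref{sec:technical}.

\section{Hermite functions and the Galerkin method}\label{sec:hermite}

Rescaling $t$, $x$, $v$ and $f$ multiplies all the coefficients by a common constant, so we may assume that $T=2$ and that the mean density is $1$. The plasma period is then $2\pi$, the weight is $\omega=e^{v^2/2}$, and
\begin{equation}\label{eq:rec}
v\psi_n=\sqrt n\,\psi_{n-1}+\sqrt{n+1}\,\psi_{n+1},\qquad \psi_n'=-\sqrt{n+1}\,\psi_{n+1}.
\end{equation}
The norms $\|\cdot\|$ and $\|\cdot\|_\omega$ are taken in all the variables other than time. The Fourier transform in velocity is $\widetilde g(\eta)=(2\pi)^{-1/2}\int e^{-iv\eta}g(v)\,dv$. We set
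\[
\beta_n=\Bigl(2^n\binom Nn\Bigr)^{\frac12}\quad(0\le n\le N),\qquad \ell_N=\sqrt N\log^3N .
\]

\subsection{Change of basis}

The functions $\varphi_j=(2^jj!\sqrt\pi)^{-1/2}H_j(v)e^{-v^2/2}$, $j\le N$, form an orthonormal basis of $V_N$ for the standard inner product. They are eigenfunctions of the Fourier transform, and
\begin{equation}\label{eq:recphi}
(v+\partial_v)\varphi_j=\sqrt{2j}\,\varphi_{j-1},\qquad (v-\partial_v)\varphi_j=\sqrt{2j+2}\,\varphi_{j+1}.
\end{equation}
In particular, $\|vg\|^2+\|g'\|^2\le(2N+1)\|g\|^2$ on $V_N$. The next formula is the inverse Cholesky factor of \cite[Section 3]{gram}, written with binomial coefficients.

\begin{lemma}\label{lem:basis}
We have $\varphi_j=\sum_{n\le j}w_{nj}\psi_n$, where $w_{nj}=0$ if $j-n$ is odd, and
\begin{equation}\label{eq:w}
w_{nj}>0,\qquad w_{nj}^2=\sqrt2\;2^n\binom jn\,4^{-m}\binom{2m}m\qquad\text{if } j-n=2m .
\end{equation}
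Consequently, every $g=\sum_{n\le N}g_n\psi_n$ satisfies
\begin{equation}\label{eq:inverse}
|g_n|^2\le2(N+1)\beta_n^2\|g\|^2,\qquad \|g\|_\omega^2\le3^{N+1}\|g\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The generating function of the Hermite polynomials gives
\[
\sum_j\varphi_j\frac{s^j}{\sqrt{j!}}=\pi^{-\frac14}e^{-v^2/2+\sqrt2sv-s^2/2}
=2^{\frac14}e^{s^2/2}\sum_n\psi_n\frac{(\sqrt2s)^n}{\sqrt{n!}} .
\]
Comparing powers of $s$ yields \eqref{eq:w}. By the Cauchy--Schwarz inequality, $|g_n|^2\le\|g\|^2\sum_{j\le N}w_{nj}^2$. Both bounds now follow from $w_{nj}^2\le\sqrt2\,2^n\binom jn$ and $\sum_n2^n\binom jn=3^j$.
\end{proof}

\begin{lemma}\label{lem:tails}
Let $N\ge1$. If $g\in V_N$, the $L^2$ norms of $g$ and of $\widetilde g$ outside $[-4\sqrt N,4\sqrt N]$ are at most $2e^{-3N}\|g\|$. For any $g$ with $\|g\|_\omega<\infty$,
\begin{equation}\label{eq:L1}
\|g\|_{L^1}\le3N^{\frac14}\|g\|+e^{-4N}\|g\|_\omega .
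\end{equation}
In particular, $\|g\|_{L^1}\le4N^{1/4}\|g\|$ on $V_N$.
\end{lemma}
\begin{proof}
Outside the interval we have $\omega\ge e^{8N}$. The first claim follows from \eqref{eq:inverse}, applied to $g$ and to $\widetilde g\in V_N$. For \eqref{eq:L1}, use the Cauchy--Schwarz inequality inside and outside the interval, noting that $\int_{|v|>4\sqrt N}\omega^{-1}\le e^{-8N}$. The last claim follows from \eqref{eq:L1} and \eqref{eq:inverse}.
\end{proof}

\subsection{Semi-discrete system}

Let $\Omega$ be a circle of arbitrary length. The VP system on $\Omega\times\mathbb R$ is
\begin{equation}\label{eq:vp}
\partial_tf+v\partial_xf+E\partial_vf=0,\qquad \partial_xE=\rho-1,\qquad \rho=\int f\,dv,
\end{equation}
with $\int_\Omega E\,dx=0$.

\begin{defi}[Admissible data]
An initial datum is admissible if
\[
f(0,x,v)=r(x)\mu(v),\qquad \mu(v)=p(v)e^{-v^2/2},
\]
where $r\ge0$ is a nonconstant trigonometric polynomial of mean $1$, $p\ge0$ is a polynomial, and $\int\mu\,dv=1$. We write $\kappa>0$ for the largest wave number of $r$.
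\end{defi}

The Landau damping test has $p$ constant and $r=1+\alpha\cos\kappa x$, with $0<\alpha\le1$. Taking $p$ proportional to $v^2$ gives a two-stream test. The datum is assumed admissible throughout. The letters $C$ and $c$ denote positive constants that depend only on the datum and on a fixed time $t_0$. The threshold implicit in ``for large $N$'' has the same dependence.

We use the classical fact that \eqref{eq:vp} has a unique global smooth solution for such data \cite{cooper,cottet}. Since $f$ is transported by the characteristics, it is nonnegative, and it decays rapidly in $v$ together with its derivatives, uniformly on bounded time intervals.

Let $\Pi_N$ be the standard $L^2(dv)$ projection onto $V_N$, and let $N>\deg p$. The Galerkin solution $f_N=\sum_{n\le N}u_n(t,x)\psi_n(v)$ of \cite{galerkin,gram} is defined by
\begin{equation}\label{eq:galerkin}
\partial_tf_N+\Pi_N(v\partial_xf_N+E_N\partial_vf_N)=0,\qquad f_N(0)=f(0).
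\end{equation}
Here $E_N$ has mean zero, and $\partial_xE_N$ is $\rho_N=\int f_N\,dv$ minus its mean. Hence
\begin{equation}\label{eq:poisson}
\|E-E_N\|_{L^\infty}\le C\|\rho-\rho_N\| .
\end{equation}
The solution $f_N$ is global and smooth, and $\|f_N\|$ is constant (Lemma~\ref{lem:sobolev}).

Let $c_N=\int f_N\varphi_N\,dv=2^{-N/2-1/4}u_N$. By \eqref{eq:recphi}, the system \eqref{eq:galerkin} reads
\begin{equation}\label{eq:residual}
\begin{gathered}
\partial_tf_N+v\partial_xf_N+E_N\partial_vf_N=R_N\varphi_{N+1},\\
R_N=\sqrt{\tfrac{N+1}2}\,(\partial_x-E_N)c_N .
\end{gathered}
\end{equation}
We expand this in the AW basis, with $u_m=0$ for $m<0$ and for $m>N$. For $0\le k\le N+1$ we obtain
\begin{equation}\label{eq:sparse}
\partial_tu_k+\sqrt k\,(\partial_x-E_N)u_{k-1}+\sqrt{k+1}\,\partial_xu_{k+1}=w_{k,N+1}R_N .
\end{equation}
This is the sparse form of the method given in \cite[Appendix B.1]{gram}. The exact coefficients $\widehat u_k=\int f\psi_k\omega\,dv$ satisfy the same equations for all $k\ge0$, with the field $E$ and with zero right-hand side.

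\section{Decay properties of the exact solution}\label{sec:exact}

\subsection{Exact coefficients}

\begin{lemma}\label{lem:decay}
For every $t_0>0$, we have $\|\widehat u_n\|+\|\partial_x\widehat u_n\|\le Ce^{-c\sqrt n}$ on $[0,t_0]$. In particular, $\|f\|_\omega\le C$ there.
\end{lemma}
\begin{proof}
By \eqref{eq:rec}, the operator $v+\partial_v=e^{-v^2/2}\partial_ve^{v^2/2}$ maps $\psi_n$ to $\sqrt n\,\psi_{n-1}$. Let $\delta$ be given by Lemma~\ref{lem:analytic}. Cauchy's estimate yields
\[
|(v+\partial_v)^kf|\le Ck!\,\delta^{-k}e^{-v^2/2+C|v|}.
\]
Thus $(n/2)^{k/2}\|\widehat u_n\|\le\|(v+\partial_v)^kf\|_\omega\le C(k/\delta)^k$ for $k\le n/2$. The choice $k=\lfloor\delta\sqrt n/4\rfloor$ gives $\|\widehat u_n\|\le Ce^{-k}$. The same argument applies to $\partial_xf$.
\end{proof}

\subsection{Convexity in the Fourier variable}

We measure the high velocity frequencies of $f$ by
\[
\mathcal M(t,b)=\iint(\eta-b)_+|\widetilde f(t,x,\eta)|^2\,dx\,d\eta,\qquad
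\mathcal L(t,y)=\iint e^{2y\eta}|\widetilde f(t,x,\eta)|^2\,dx\,d\eta .
\]
The function $\mathcal M$ is nonincreasing in $b$. By Tonelli's theorem,
\begin{equation}\label{eq:layer}
\mathcal L(t,y)=4y^2\int_{\mathbb R}e^{2yb}\mathcal M(t,b)\,db,\qquad y>0 .
\end{equation}

\begin{defi}
Let $q(t)=1-\min_x\rho(t,x)$, and let $S$ solve $S''+qS=0$ with $S(0)=0$ and $S'(0)=1$. We denote by $t_*\in(0,\infty]$ the first positive zero of $S$.
\end{defi}

\begin{Remark}\label{rem:tstar}
Since $0\le q\le1$, Sturm's comparison theorem gives $t_*\ge\pi$ for all admissible data. On $[0,t_*)$ we have $S(t)\le t$, and so $S'(t)\ge1-\int_0^tsq(s)\,ds$. Thus $t_*=\infty$ if $\int_0^\infty sq(s)\,ds<1$. This holds for the Landau damping test with small amplitude $\alpha$, because then $\|\rho(t)-1\|_{L^\infty}\le C\alpha e^{-ct}$ for all $t\ge0$, with constants independent of $\alpha$ \cite[Theorem 2.6]{mouhot}.
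\end{Remark}

\begin{proposition}[Two-time inequality]\label{prop:convex}
Let $0<t_0<t_*$. There is a constant $C_0$ such that, for $0\le t\le t_0$ and $0\le b\le\Lambda$,
\[
\mathcal M(t,b+C_0\Lambda t)\le C_0\bigl(\mathcal M(0,b)+\mathcal M(t_0,\Lambda)\bigr).
\]
\end{proposition}
\begin{proof}
We first record a maximum principle. Suppose that $G''+qG\ge0$ on $[0,t_0]$ and that $G(0),G(t_0)\le0$. Then $G'S-GS'$ is nonnegative at $0$ and nondecreasing. Hence $G/S$ is nondecreasing on $(0,t_0]$, and $G\le0$.

Let $S_0$ and $S_1$ solve the same equation as $S$, with $S_0(0)=S_1(t_0)=1$ and $S_0(t_0)=S_1(0)=0$. They exist because $S(t_0)\ne0$, and they are nonnegative by the maximum principle. The curve $\gamma=bS_0+\Lambda S_1$ satisfies
\[
\gamma''=-q\gamma,\qquad 0\le\gamma(t)\le b+C\Lambda t .
\]

With $P=-i\partial_x$, the Vlasov equation becomes $\partial_t\widetilde f=P\partial_\eta\widetilde f-i\eta E\widetilde f$. Define the real functions $m_j(t,\eta)=(P^j\widetilde f,\widetilde f)_{L^2(dx)}$ for $j=0,1,2$. An integration by parts in $x$ gives
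\[
\partial_tm_0=\partial_\eta m_1,\qquad
\partial_tm_1=\partial_\eta m_2-\eta\int_\Omega\partial_xE\,|\widetilde f|^2\,dx .
\]
For $I(t)=\mathcal M(t,\gamma(t))$ we obtain $I'=-\int_\gamma^\infty(m_1+\gamma'm_0)\,d\eta$, and then
\[
I''=\bigl(m_2+2\gamma'm_1+\gamma'^2m_0\bigr)\big|_{\eta=\gamma}
+\int_\gamma^\infty\!\!\int_\Omega(\eta\,\partial_xE-\gamma'')|\widetilde f|^2\,dx\,d\eta .
\]
The first term equals $\|(P+\gamma')\widetilde f(t,\cdot,\gamma)\|^2\ge0$. In the second, $\eta\ge\gamma\ge0$ and $\partial_xE\ge-q$, so that $\eta\,\partial_xE-\gamma''\ge-q(\eta-\gamma)$. Therefore $I''+qI\ge0$, and the maximum principle gives
\[
I\le\mathcal M(0,b)\,S_0+\mathcal M(t_0,\Lambda)\,S_1 .
\]
The monotonicity of $\mathcal M$ in $b$ completes the proof.
\end{proof}

\subsection{Lower bound for the approximation error}

\begin{proposition}[Fourier tail]\label{prop:tail}
Let $0<t_0<t_*$. For all large $\Lambda$,
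\[
\|\widetilde f(t_0)\|_{L^2(\Omega\times(\Lambda,\infty))}\ge\exp(-C\Lambda\log^3\Lambda).
\]
\end{proposition}
\begin{proof}
Let $\varepsilon$ and $c_1$ be the constants of Lemma~\ref{lem:growth}, and set
\[
K=\frac{8C_0}{\kappa c_1}\Lambda\log\Lambda,\quad \tau=\sqrt{\frac\varepsilon K},\quad
y=\frac{\log K}{\kappa\tau},\quad h=\frac1\tau,\quad d=C_0\Lambda\tau .
\]
For large $\Lambda$, that lemma gives
\begin{equation}\label{eq:two}
\mathcal L(\tau,y)\ge e^{y^2+c_1K},\qquad \mathcal L(\tau,y+h)\le e^{(y+h)^2+h^2}.
\end{equation}
We also have $\tau\le t_0$, $y^2\le C\Lambda\log^3\Lambda$, $y+h\le2y\le\Lambda$, and
\begin{equation}\label{eq:shift}
2yd=2\kappa^{-1}C_0\Lambda\log K\le c_1K/2 .
\end{equation}
We split the integral \eqref{eq:layer} for $\mathcal L(\tau,y)$ into three ranges.

For $b<d$, we use $\mathcal M(\tau,b)\le C(1+\max(-b,0))$. This range contributes at most $Cye^{2yd}$.

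For $d\le b\le y+h$, Proposition~\ref{prop:convex} gives $\mathcal M(\tau,b)\le C_0\mathcal M(0,b-d)+C_0\mathcal M(t_0,\Lambda)$. This range contributes at most
\[
C_0e^{2yd}\mathcal L(0,y)+2C_0y\,e^{4y^2}\mathcal M(t_0,\Lambda).
\]
By Plancherel's theorem, $\mathcal L(0,y)=\iint|f(0,x,u-iy)|^2\,dx\,du\le Cy^{2\deg p}e^{y^2}$.

For $b>y+h$, we have $e^{2yb}\le e^{-2h(y+h)}e^{2(y+h)b}$. By \eqref{eq:two}, this range contributes at most $e^{-2h(y+h)}\mathcal L(\tau,y+h)\le e^{y^2}$.

Adding the three bounds and using \eqref{eq:two} and \eqref{eq:shift}, we find
\[
e^{y^2+c_1K}\le Cy^Ce^{y^2+c_1K/2}+Cy\,e^{4y^2}\mathcal M(t_0,\Lambda).
\]
Since $y\le K$ for large $\Lambda$, the first term on the right is at most half of the left-hand side. It follows that $\mathcal M(t_0,\Lambda)\ge e^{-3y^2}$. Finally, by the Cauchy--Schwarz inequality,
\[
\mathcal M(t_0,\Lambda)\le\|\partial_vf(t_0)\|\,\|\widetilde f(t_0)\|_{L^2(\Omega\times(\Lambda,\infty))}.\qedhere
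\]
\end{proof}

For $\theta>0$, let $d_N(t,\theta)$ be the $L^2(dx\,dv)$ distance from $f(t)$ to the functions $g(x,v/\theta)$ with $g\in L^2(\Omega;V_N)$. This is the error of best approximation by $N+1$ Hermite modes with scaling parameter $2\theta^2$. The trial space of \eqref{eq:galerkin} corresponds to $\theta=1$.

\begin{theorem}[Best approximation]\label{thm:approx}
Let the datum be admissible and let $0<t_0<t_*$; every $t_0\in(0,\pi)$ is allowed. For large $N$,
\begin{gather}
e^{-C\sqrt N\log^3N}\le d_N(t_0,1)\le e^{-c\sqrt N},\label{eq:fixed}\\
e^{-CN^{2/3}\log^2N}\le\inf_{\theta>0}d_N(t_0,\theta)\le e^{-cN^{2/3}}.\label{eq:scaled}
\end{gather}
\end{theorem}
\begin{proof}
The best approximation has norm at most $\|f\|$. By Lemma~\ref{lem:tails}, its norm on $|v|>4\theta\sqrt N$ and the norm of its Fourier transform on $|\eta|>4\sqrt N/\theta$ are at most $Ce^{-3N}$. For $\theta=1$, Proposition~\ref{prop:tail} with $\Lambda=4\sqrt N$ gives the lower bound in \eqref{eq:fixed}. The upper bound follows from Lemma~\ref{lem:decay}, because $\|\cdot\|\le\|\cdot\|_\omega$.

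For the lower bound in \eqref{eq:scaled}, take $\Lambda=N^{2/3}/\log N$. If $4\sqrt N/\theta\le\Lambda$, we conclude again by Proposition~\ref{prop:tail}. Otherwise $4\theta\sqrt N\le a:=16N^{1/3}\log N$. The flow preserves measure and changes velocities by at most $C$, so
\[
\|f(t_0)\|_{L^2(v>a)}\ge\|f(0)\|_{L^2(v>a+C)}\ge e^{-a^2}.
\]
Hence $d_N(t_0,\theta)\ge e^{-a^2}-Ce^{-3N}$, which is enough.

The upper bound in \eqref{eq:scaled} is the rate described in \cite{huyu}; we include a short proof. Let $\theta\le1$ and $D_\theta=v/\theta+\theta\partial_v=\theta e^{-v^2/(2\theta^2)}\partial_ve^{v^2/(2\theta^2)}$. By \eqref{eq:recphi}, $d_N(t_0,\theta)\le N^{-k/2}\|D_\theta^kf\|$ for $k\le N/2$. Lemma~\ref{lem:analytic} and Cauchy's estimate give
\[
|D_\theta^kf|\le C\Bigl(\frac{k\theta}\delta\Bigr)^ke^{(\delta|v|+\delta^2)/\theta^2-v^2/4}
\le C\Bigl(\frac{k\theta}\delta\Bigr)^ke^{3\delta^2/\theta^4-v^2/8}.
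\]
With $\theta=N^{-1/6}$ and $k=\lfloor\delta N^{2/3}/e\rfloor$, we get $d_N(t_0,\theta)\le C\exp(-k+3\delta^2N^{2/3})$. This proves the claim, since $\delta\le1/10$.
\end{proof}

\section{Growth properties of the Galerkin solution}\label{sec:galerkin}

In this section $t_0>0$ is arbitrary.

\subsection{Convergence in the standard norm}

\begin{proposition}\label{prop:conv}
Let $f^{(N)}=\sum_{n\le N}\widehat u_n\psi_n$. For large $N$,
\[
\sup_{t\le t_0}\bigl(\|f_N-f^{(N)}\|+\|f_N-f\|\bigr)\le e^{-c\sqrt N}.
\]
\end{proposition}
\begin{proof}
The equations for the $\widehat u_n$ give $(\partial_t+v\partial_x+E\partial_v)f^{(N)}=s_N$, where
\[
s_N=\sqrt{N+1}\,\bigl((\partial_x-E)\widehat u_N\,\psi_{N+1}-\partial_x\widehat u_{N+1}\,\psi_N\bigr).
\]
By Lemma~\ref{lem:decay}, we have $\|s_N\|+\|f-f^{(N)}\|\le Ce^{-c\sqrt N}$ and $\|\partial_vf^{(N)}\|\le C$. The difference $h=f_N-f^{(N)}$ takes values in $V_N$ and satisfies
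\[
(\partial_t+v\partial_x+E_N\partial_v)h=R_N\varphi_{N+1}-s_N+(E-E_N)\partial_vf^{(N)} .
\]
Since $\int\psi_n\,dv=0$ for $n\ge1$, we have $\rho_N-\rho=\int h\,dv$. Then \eqref{eq:poisson} and Lemma~\ref{lem:tails} give $\|E-E_N\|_{L^\infty}\le CN^{1/4}\|h\|$. We take the inner product of the equation with $h$, which is orthogonal to $\varphi_{N+1}$, and obtain
\[
\frac d{dt}\|h\|\le CN^{\frac14}\|h\|+Ce^{-c\sqrt N},\qquad h(0)=0 .
\]
Gr\"onwall's lemma costs a factor $e^{CN^{1/4}}$, which is absorbed by decreasing $c$.
\end{proof}

\subsection{Residual}

If the residual were very small, the scheme would approximate $f$ better than Theorem~\ref{thm:approx} permits.

\begin{lemma}\label{lem:residual}
For large $N$,
\[
\int_0^{t_0}(t_0-t)\|R_N(t)\|^2\,dt\ge e^{-C\ell_N}.
\]
\end{lemma}
\begin{proof}
Now let $h=f_N-f$. By \eqref{eq:residual},
\[
(\partial_t+v\partial_x+E_N\partial_v)h=R_N\varphi_{N+1}+(E-E_N)\partial_vf .
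\]
From \eqref{eq:inverse} and Lemma~\ref{lem:decay} we know that $\|h\|_\omega\le C3^{N/2}$. Thus \eqref{eq:poisson} and \eqref{eq:L1} give $\|E-E_N\|_{L^\infty}\le CN^{1/4}\|h\|+Ce^{-3N}$. Set $t_1=\min(1,t_0/2)$. The energy estimate and Gr\"onwall's lemma yield
\[
d_N(t_1,1)\le\|h(t_1)\|\le e^{CN^{1/4}}\Bigl(\int_0^{t_1}\|R_N\|\,dt+Ce^{-3N}\Bigr).
\]
Since $t_1<\pi$, the lower bound in \eqref{eq:fixed} applies, and $\int_0^{t_1}\|R_N\|\,dt\ge e^{-C\ell_N}$. We conclude by the Cauchy--Schwarz inequality, as $t_0-t\ge t_0/2$ on $[0,t_1]$.
\end{proof}

\subsection{Computed coefficients}

We write $\|\cdot\|_1$ for the norm of $L^1((0,t_0)\times\Omega)$, so that $\|u\|_1\le C\sup_{t\le t_0}\|u(t)\|$.

\begin{theorem}[Growth of the coefficients]\label{thm:main}
Let the datum be admissible and let $t_0>0$. There are $C,c,N_0>0$ such that, for $N\ge N_0$ and $0\le n\le N$, the solution of \eqref{eq:galerkin} satisfies
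\begin{align}
\sup_{t\le t_0}\|u_n-\widehat u_n\|&\le\beta_n\,e^{-c\sqrt N},\label{eq:up}\\
\max_{|m-n|\le2}\|u_m\|_1&\ge\beta_n\,e^{-C\ell_N}.\label{eq:low}
\end{align}
Moreover,
\begin{gather}
\|u_N-\widehat u_N\|_1\ge2^{N/2}e^{-C\ell_N},\label{eq:last}\\
3^{N/2}e^{-C\ell_N}\le\sup_{t\le t_0}\|f_N-f\|_\omega\le3^{N/2}e^{-c\sqrt N}.\label{eq:weighted}
\end{gather}
\end{theorem}
\begin{proof}
The bound \eqref{eq:up} follows from Proposition~\ref{prop:conv} and from \eqref{eq:inverse} applied to $f_N-f^{(N)}$, after decreasing $c$.

For \eqref{eq:low}, choose $k\in\{n,n+1\}$ with the parity of $N+1$. We have $\binom{N+1}k\ge\binom Nn$, and $4^{-j}\binom{2j}j\ge1/(2j+1)$ for every $j$. Hence \eqref{eq:w} gives
\[
w_{k,N+1}\ge\beta_n/\sqrt{N+2}.
\]
We multiply \eqref{eq:sparse} by $\chi=(t_0-t)R_N$ and integrate over $(0,t_0)\times\Omega$. The function $\chi$ vanishes at $t=t_0$. It also vanishes at $t=0$, because $c_N(0)=0$ for $N>\deg p$. Therefore
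\begin{multline*}
w_{k,N+1}\int_0^{t_0}(t_0-t)\|R_N\|^2\,dt\\
=-\iint\Bigl(u_k\partial_t\chi+\sqrt k\,u_{k-1}(\partial_x+E_N)\chi+\sqrt{k+1}\,u_{k+1}\partial_x\chi\Bigr)dx\,dt .
\end{multline*}
By Lemma~\ref{lem:sobolev}, the right-hand side is at most $N^C\max_{|m-k|\le1}\|u_m\|_1$. Lemma~\ref{lem:residual} then gives
\[
\max_{|m-k|\le1}\|u_m\|_1\ge\beta_ne^{-C\ell_N},
\]
with constants independent of $n$. This proves \eqref{eq:low}.

When $n=N$, we have $k=N+1$, and only $u_N$ appears in the last maximum. Since $\beta_N=2^{N/2}$ and $\|\widehat u_N\|_1\le C$, we obtain \eqref{eq:last}.

Finally, $\sum_n\beta_n^2=3^N$ and $\|f\|_\omega\le C$. Summing the squares of \eqref{eq:up} gives the upper bound in \eqref{eq:weighted}. The lower bound follows from \eqref{eq:low} at an index where $\beta_n^2\ge3^N/(N+1)$.
\end{proof}

\begin{Remark}
By Proposition~\ref{prop:conv}, one may take $g(N)=e^{-c\sqrt N}$ in \eqref{eq:dai}. The theorem shows that the two constants there cannot be replaced by $Ca^N$ with $a<2$ and $a<3$, respectively. This is so for every single admissible datum, however small its amplitude and however short the interval $[0,t_0]$. By \eqref{eq:last}, the same holds when the last coefficient is measured in $L^1(\Omega)$, as in \cite{gram}. The two bases differ because $\beta_n$ is largest near $n=2N/3$, and not at $n=N$.
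\end{Remark}

\begin{corollary}[Number of convergent coefficients]
Under the assumptions of Theorem~\ref{thm:main}, there are $c_2,C_2>0$ such that, for large $N$,
\begin{align*}
\sup_{t\le t_0}\|u_n-\widehat u_n\|&\le e^{-c_2\sqrt N}&&\text{if }\ 0\le n\le c_2\sqrt N/\log N,\\
\max_{|m-n|\le2}\|u_m-\widehat u_m\|_1&\ge e^{\ell_N}&&\text{if }\ C_2\sqrt N\log^2N\le n\le N .
\end{align*}
\end{corollary}
\begin{proof}
Let $c$ and $C$ be the constants of the theorem. Since $\beta_n\le N^n$, the first claim follows from \eqref{eq:up} with $c_2=c/2$. Next, $2\log\beta_n\ge n\log(2N/n)$. The right-hand side is concave in $n$, and for large $N$ it exceeds $C_2\ell_N/3$ at both ends of the second range. With $C_2=6(C+2)$, the bound \eqref{eq:low} is thus at least $e^{2\ell_N}$ on that range, while $\|\widehat u_m\|_1$ is bounded.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For admissible data, the exponential rates given by the Schur complement and by the smallest eigenvalue of the Gram matrix are the actual growth rates of the errors of the semi-discrete Galerkin method. The method converges in $L^2$, and so do its first $N^{1/2+o(1)}$ coefficients, but it diverges in the weighted norm. The reason is that the nonlinear solution cannot be approximated at a geometric rate. The residual is therefore not exponentially small, and the last column of the sparse system feeds it, with exponentially large weights, into the equations for the high coefficients.

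We have not closed the gap between $\sqrt N$ and $\sqrt N\log^3N$ in the subexponential factors, and we have not computed the threshold $N_0$. Our lower bounds for the coefficients are integrated in time, and for $n<N$ they concern a few neighboring indices. Bounds for each coefficient at each time remain open, as does the effect of discretizing $x$ and $t$.

\appendix

\section{Technical lemmas}\label{sec:technical}

\subsection{Propagation of analyticity}

Analyticity is known to propagate for the VP system; see \cite{benachour}. We prove the version that we need by the usual device of a shrinking radius.

\begin{lemma}\label{lem:analytic}
For every $t_0>0$ there is $\delta\in(0,1/10]$ with the following property. For $t\le t_0$ and real $x$, the functions $f$ and $\partial_xf$ are holomorphic in $|\Im v|<2\delta$, and there
\[
|e^{v^2/2}f|+|e^{v^2/2}\partial_xf|\le Ce^{C|v|}.
\]
\end{lemma}
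\begin{proof}
Let $F_k(t)=\max_{a+b=k}\|\partial_x^a\partial_v^bf\|_{L^1}$. For $j\ge1$ the function $\partial_x^jE$ has mean zero, so $\|\partial_x^jE\|_{L^\infty}\le\|\partial_x^j\rho\|_{L^1}\le F_j$. Differentiating \eqref{eq:vp} gives
\[
(\partial_t+v\partial_x+E\partial_v)\partial_x^a\partial_v^bf
=-b\,\partial_x^{a+1}\partial_v^{b-1}f-\sum_{j=1}^a\binom aj\partial_x^jE\,\partial_x^{a-j}\partial_v^{b+1}f .
\]
Since $F_1$ is bounded on $[0,t_0]$, we get, for $k\ge2$ and almost every $t$,
\[
F_k'\le C_3kF_k+\sum_{j=2}^{k-1}\binom kjF_jF_{k+1-j},
\]
with $C_3$ independent of $k$. Thus $G_n(t,s)=\sum_{k=2}^nF_ks^k/k!$ satisfies $\partial_tG_n\le(C_3s+G_n)\partial_sG_n$ for $s\ge0$. Along $s(t)=s_0e^{-(C_3+1)t}$, this becomes
\[
\frac d{dt}G_n(t,s(t))\le(G_n-s(t))\,\partial_sG_n .
\]
Cauchy's estimate for the initial datum gives $G_n(0,s_0)\le Cs_0^2$ for $s_0\le1$, uniformly in $n$. We choose $s_0$ so small that $Cs_0^2<s(t_0)$. Then $G_n(t,s(t))$ is nonincreasing and stays below $s(t_0)$. Hence $F_k\le k!\,s(t_0)^{1-k}$ for $k\ge2$. It follows that $E$ and $\partial_xE$ extend as bounded holomorphic functions to a fixed strip around the real $x$ axis, continuously in $t$.

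Let $|\Im x|,|\Im v|<2\delta$. By Gr\"onwall's lemma, the backward characteristic $(X,V)$ from $(t,x,v)$ stays within $C\delta$ of the one from $(t,\Re x,\Re v)$. For small $\delta$ it remains in the strip and depends holomorphically on $(x,v)$, and $|\Im X(0)|+|V(0)-v|\le C$. The formula $f=r(X(0))\mu(V(0))$ gives the bound for $f$. Cauchy's estimate in $x$ gives the bound for $\partial_xf$.
\end{proof}

\subsection{The field in a wide strip}

Let $\Phi$ be the trigonometric polynomial of mean zero with $\Phi''=r-1$, so that $E(0)=\Phi'$. Up to a short time $\tau$, the field stays close to $\Phi'$ in a strip of half-width about $2\kappa^{-1}\log(1/\tau)$.

\begin{lemma}\label{lem:strip}
There are $B,\varepsilon_0>0$, depending only on the datum, with the following property. Let $\tau>0$, $\sigma\ge0$ and $\varepsilon:=\tau^2e^{\kappa\sigma}\le\varepsilon_0$. Then $E$ extends continuously to $[0,\tau]\times\{|\Im x|<\sigma+3\}$, holomorphically in $x$, and there
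\[
|E|+|\partial_xE|\le Be^{\kappa|\Im x|},\qquad |E-\Phi'|\le B(\tau+\varepsilon)e^{\kappa|\Im x|}.
\]
\end{lemma}
\begin{proof}
Put $K=e^{\kappa\sigma}$. It suffices to prove the bounds with $K$ in place of $e^{\kappa|\Im x|}$, since we may then replace $\sigma$ by $\min(\sigma,|\Im x|)$. Let
\[
\mathcal D=\{(t,x):0\le t\le\tau,\ |\Im x|<\sigma+4-t/\tau\}.
\]
Let $\mathcal E$ be the set of continuous fields $F$ on $\mathcal D$ that are holomorphic and periodic in $x$, are real for real $x$, and satisfy $|F|,|\partial_xF|\le B_1K$. The constant $B_1\ge1$ is fixed below, and we require $B_1\varepsilon_0\le1/4$.

\emph{Trajectories.} For $F\in\mathcal E$, $(t,x)\in\mathcal D$ and $w\in\mathbb R$, we seek the trajectory with initial velocity $w$ and final position $x$. It solves
\begin{equation}\label{eq:bvp}
X(s)=x-w(t-s)-\int_s^t\!\int_0^{s_1}F(s_2,X(s_2))\,ds_2\,ds_1,\qquad0\le s\le t .
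\end{equation}
Consider the continuous paths with $|X(s)-x+w(t-s)|\le B_1K\tau(t-s)$. They lie in $\mathcal D$, because $B_1K\tau\le1/\tau$. The right-hand side of \eqref{eq:bvp} maps this set to itself and has Lipschitz constant at most $B_1\varepsilon\le1/4$ in the supremum norm. Its fixed point is continuous in all the variables and holomorphic in $x$. Let $Y(t,x,w)=X(0)$. The function $Y-x$ is periodic in $x$. From \eqref{eq:bvp} and its derivative in $x$,
\begin{equation}\label{eq:Y}
|\Im Y|<\sigma+4,\qquad |Y-x|\le|w|\tau+B_1\varepsilon,\qquad|\partial_xY-1|\le\tfrac13 .
\end{equation}

\emph{The induced field.} For real $x$, the map $x\mapsto Y$ is a diffeomorphism of $\Omega$. Its inverse sends the initial position of a particle with initial velocity $w$ to its position at time $t$. The datum transported by $F$ therefore has density
\[
\rho_F(t,x)=\int r(Y)\,\partial_xY\,\mu(w)\,dw .
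\]
This formula extends $\rho_F$ to $\mathcal D$. The periodic function
\begin{equation}\label{eq:G}
G(t,x)=\Phi'(x)+\int\Bigl(\int_x^{Y(t,x,w)}r(z)\,dz\Bigr)\mu(w)\,dw
\end{equation}
satisfies $\partial_xG=\rho_F-1$. Let $\mathcal TF$ be $G$ minus its mean over $\Omega$. We have $|r|+|\Phi'|\le CK$ on $|\Im z|<\sigma+4$, so \eqref{eq:Y} gives
\begin{equation}\label{eq:TF}
|\mathcal TF-\Phi'|\le C_4K(\tau+B_1\varepsilon),\qquad|\mathcal TF|+|\partial_x\mathcal TF|\le C_4K,
\end{equation}
where $C_4$ does not depend on $B_1$. We fix $B_1\ge\max(1,C_4)$ such that also $|E|,|\partial_xE|\le B_1$ on $[0,1]\times\Omega$. Then $\mathcal T$ maps $\mathcal E$ to itself.

\emph{Convergence to $E$.} For real $x$ the same construction applies to the true field, and $\mathcal TE=E$. Let $|\cdot|_\infty$ be the supremum over $[0,\tau]\times\Omega$. By \eqref{eq:bvp}, the points $Y$ associated with $F$ and with $E$ differ by at most $\frac43\tau^2|F-E|_\infty$. Then \eqref{eq:G} gives
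\[
|\mathcal TF-E|_\infty\le\tfrac83\,\tau^2\,\bigl(\max_\Omega r\bigr)\,|F-E|_\infty\le\tfrac12|F-E|_\infty
\]
if $\varepsilon_0$ is small, because $\tau^2\le\varepsilon_0$. The iterates $\mathcal T^n0$ thus converge uniformly to $E$ for real $x$. They are uniformly bounded on $\mathcal D$. By the three-lines theorem, they converge uniformly on $[0,\tau]\times\{|\Im x|\le a\}$ for each $a<\sigma+3$. The limit is the required extension, and it inherits \eqref{eq:TF}.
\end{proof}

\subsection{Growth at complex velocities}

\begin{lemma}\label{lem:growth}
There are $\varepsilon,c_1>0$, depending only on the datum, with the following property. For large $K$, set $\tau=\sqrt{\varepsilon/K}$, $y=\log K/(\kappa\tau)$ and $h=1/\tau$. Then
\[
\mathcal L(\tau,y)\ge e^{y^2+c_1K},\qquad\mathcal L(\tau,y+h)\le e^{(y+h)^2+h^2}.
\]
\end{lemma}
\begin{proof}
In this proof $C$, $c$ and $O(\cdot)$ are independent of $\varepsilon$ and $K$, while $o(\cdot)$ refers to $K\to\infty$ with $\varepsilon$ fixed. We apply Lemma~\ref{lem:strip} with $\sigma=y\tau=\kappa^{-1}\log K$. For large $K$ we have $h\le y\le K$, and $K/y^2=\varepsilon/\sigma^2=o(1)$.

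Let $x$ be real and $|\Im v|<y+2h$. The backward characteristic from $(\tau,x,v)$ solves
\[
X(s)=x-v(\tau-s)+\int_s^\tau(s_1-s)E(s_1,X(s_1))\,ds_1 .
\]
The paths within distance $1$ of $x-v(\tau-s)$ lie in $|\Im z|<\sigma+3$, where $|E|+|\partial_xE|\le CK$. For small $\varepsilon$, the right-hand side is a contraction on this set of paths. Its fixed point is holomorphic in $v$, and
\begin{equation}\label{eq:straight}
|X(s)-x+v(\tau-s)|\le C\varepsilon\le1 .
\end{equation}
Hence $f(\tau,x,\cdot)$ extends holomorphically to $|\Im v|<y+2h$ by
\begin{equation}\label{eq:formula}
f(\tau,x,v)=r(X(0))\,p(v-J)\,e^{-(v-J)^2/2},\qquad J=\int_0^\tau E(s,X(s))\,ds .
\end{equation}
As $J$ is bounded, the extension has Gaussian decay in $\Re v$. Shifting the contour and using Plancherel's theorem, we get
\[
\mathcal L(\tau,y')=\iint|f(\tau,x,u-iy')|^2\,dx\,du,\qquad y\le y'\le y+h .
\]
For $v=u-iy'$ with such $y'$, Lemma~\ref{lem:strip} and \eqref{eq:straight} give
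\[
|J|\le C\int_0^\tau e^{\kappa y'(\tau-s)}\,ds\le CK/y .
\]
In particular, $y'|J|\le CK$, $|J|=o(y)$ and $|J|^2=o(K)$.

\emph{Upper bound.} We have $|r(X(0))|\le CK$, $|p(v-J)|\le C(|u|+K)^{\deg p}$, and
\[
|e^{-(v-J)^2}|\le\exp\bigl(-\tfrac12u^2+y'^2+2y'|J|+2|J|^2\bigr).
\]
Thus $\mathcal L(\tau,y')\le e^{y'^2+CK}$ for large $K$. If $\varepsilon$ is small, then $CK\le K/\varepsilon=h^2$, as required.

\emph{Lower bound.} Let $v=u-iy$ with $|u|\le1$. By Lemma~\ref{lem:strip} and \eqref{eq:straight},
\[
|E(s,X(s))-\Phi'(x-v(\tau-s))|\le C(\tau+\varepsilon)e^{\kappa y(\tau-s)}.
\]
We integrate in $s$ and multiply by $v$, whose modulus is at most $2y$. This gives
\[
vJ=\Phi(x)-\Phi(x-u\tau+i\sigma)+O\bigl((\tau+\varepsilon)K\bigr).
\]
Let $r_*\ne0$ be the coefficient of $e^{-i\kappa x}$ in $r$. At height $\sigma$ this mode dominates all the others, and $u\tau\to0$. Hence, uniformly in $x$ and $u$,
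\[
vJ=\kappa^{-2}r_*e^{-i\kappa x}K+O(\varepsilon K)+o(K).
\]
On one third of $\Omega$ we have $\Re(r_*e^{-i\kappa x})\ge|r_*|/2$. On that set,
\[
|e^{-(v-J)^2}|=e^{y^2-u^2+\Re(2vJ-J^2)}\ge\exp\bigl(y^2+\kappa^{-2}|r_*|K-C\varepsilon K-o(K)\bigr).
\]
For large $K$ the other two factors in \eqref{eq:formula} have modulus at least $c$, because $\Im X(0)\ge\sigma-1$ and $|v-J|\ge y/2$ both tend to infinity. Taking $\varepsilon$ small, we obtain the claim with $c_1=|r_*|/(2\kappa^2)$.
\end{proof}

\subsection{Sobolev bounds for the Galerkin solution}

\begin{lemma}\label{lem:sobolev}
The system \eqref{eq:galerkin} has a unique global smooth solution, and $\|f_N\|$ is constant. For $t_0>0$ and large $N$, we have on $[0,t_0]\times\Omega$
\[
|E_N|+|R_N|+|\partial_xR_N|+|\partial_tR_N|\le N^C .
\]
\end{lemma}
\begin{proof}
In the basis $(\varphi_j)$, the system is symmetric hyperbolic with a constant principal part. Its quadratic term is bounded on $H^s(\Omega)$ for $s\ge1$. It therefore has a unique local solution, which continues as long as $Y_s=\|f_N\|_{H^s_xL^2_v}$ is bounded. The norm $Y_0$ is constant, because $v\partial_x+E_N\partial_v$ is skew-symmetric.

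Let $s\ge1$. Lemma~\ref{lem:tails} gives $\|E_N\|_{H^s}\le C_sN^{1/4}Y_{s-1}$. For $j\le s-1$, the one-dimensional Sobolev inequality gives
\[
\|\partial_x^j\partial_vf_N\|_{L^\infty_xL^2_v}\le C_s\sqrt N\,Y_{s-1}^{1/2}Y_s^{1/2}.
\]
We differentiate \eqref{eq:galerkin} up to $s$ times in $x$. In the energy identity, only the terms with at least one derivative on $E_N$ remain, and so
\[
Y_s'\le C_sN^{3/4}Y_{s-1}^{3/2}Y_s^{1/2}.
\]
The values $Y_s(0)$ do not depend on $N$. By induction on $s$, the solution is global and each $Y_s$ is bounded on $[0,t_0]$ by a fixed power of $N$. By \eqref{eq:galerkin} and the Poisson equation, the same holds for the $H^s_x$ norms of $\partial_tf_N$ and $\partial_tE_N$. The claim now follows from \eqref{eq:residual} and the Sobolev embedding.
\end{proof}

\end{document}
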